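# A Short Proof of the Scaling Law for Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Ma, Ma and Li proposed a law relating forecasting loss to dataset size, model size and look-back horizon. Their derivation uses Zador's quantization formula, Gamma-function asymptotics, a Poisson approximation and an unproved identity for random Gram matrices. We give an elementary proof that needs none of these. We treat the test point as one more sample and use two deterministic facts: the trace of a projection is its rank, and disjoint balls cannot outweigh a set that contains them. This gives finite-sample bounds with the original leading constants $1/(4\pi^2)$ and $1/(4\pi)$, with no density assumed for the data. Some of the printed formulas are false as they stand. We prove corrected forms and show why the corrections are needed.

## 1 Introduction

A longer look-back horizon reveals more of the past, but it makes the learning problem higher-dimensional. Shi et al. [1] quantify this trade-off. Their paper has no numbered theorem, and we take its main theorem to be the law in its Section 3.

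Let $d$ be the intrinsic dimension of the look-back window, $N$ the number of linear pieces of the model, and $D$ the number of samples. Let $B=K_1^2\lambda_0d^{1-\alpha}/(\alpha-1)$, with constants defined in Section 3. The law states that $L=L_{Bayesian}+L_{approx}$, where

$$L_{Bayesian}\approx \eta\operatorname{tr}\Sigma_S+(1-\eta)B, \tag{1}$$

$$L_{approx}\approx \frac{K_2^2d^2N^{-4/d}}{4\pi^2}+\frac{Nd}{D}(\operatorname{tr}\Sigma_S+B)\quad\text{(sufficient data)}, \tag{2}$$

$$L_{approx}\approx \frac{K_1^2}{4\pi}\,d\,D^{-2/d}\quad\text{(scarce data)}. \tag{3}$$

These are derived as upper estimates for large $d$ and $D$. Minimizing them over $d$ gives three formulas for the optimal horizon.

Our contributions are as follows.

1. **We prove the law from scratch.** The sufficient-data case rests on a projection identity and the triangle inequality. The scarce-data case rests on one integral and Hölder's inequality.
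2. **We weaken its hypotheses.** The inputs need no density. Smoothness of the Bayesian model, which [1] asserts without proof, is not assumed.
3. **We correct it where it is false.** The factor $1-\eta$ must leave (1). The predictions behind (2) must be clipped to the output space. A noise term must be added to (3). The optimal dimension for small models has order $\ln N/\ln\ln N$.

## 2 Related Work

### 2.1 Look-back Horizon in Forecasting

The framework, the loss decomposition and the bound on the Bayesian loss by a spectral tail come from [1], which builds on Sharma and Kaplan [2]. Shi et al. [3] carry the framework to language models and derive nearest-neighbor data scaling without a uniformity assumption. Tang et al. [4] carry it to federated learning. They assume a twice differentiable Bayesian model and state the approximation bound up to constants.

### 2.2 Least Squares and Nearest Neighbors

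Distribution-free bounds for least squares and its variants are due to Forster and Warmuth [5] and Györfi et al. [6, Theorem 11.3]. The closest proof to ours is that of Mourtada, Vaškevičius and Zhivotovskiy [7, Theorem 1]. For clipped least squares with $p$ parameters they obtain excess risk $8m^2p/(D+1)$, where $m^2$ bounds the conditional second moment of the response. This does not give (2), whose coefficient is the noise variance.

We borrow their use of exchangeability and leverage, and we obtain the leave-one-out identity by the relabeling trick of Craven and Wahba [8]. Our addition is the one-line inequality (8) below, which moves the size of the response into a remainder. That remainder is governed by the maximal leverage, as in Huber [9].

Bounding nearest-neighbor distances by disjoint balls is classical [10, 11]. The plain volume comparison gives $4dD^{-2/d}$, about fifty times too large for (3). We weight the volume by $|x|^{2-d}$, which brings in the total variance of the data. Moment conditions have been used for nearest-neighbor rates before [12], but we do not know a reference for this weighting. The doubling of the Bayesian loss by the nearest-neighbor rule is due to Cover [13].

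## 3 Theory for the Scaling Law

### 3.1 Forecasting in Intrinsic Space

Following [1], the last $H$ frames are represented by $Z\in[0,1]^d$, where $d=d_I(H)$. The next $S$ frames are represented by $Y\in\mathbb R^s$, where $s=d_I(S)$. The whole past is $X=(Z,W)$. Its hidden part $W$ lies in a closed convex subset of a separable Hilbert space and is centered, so that $\mathbb EW=0$. Norms are Euclidean.

We work with the loss $L$ in these coordinates. If the decoder is $K_I$-Lipschitz and has mean squared reconstruction error $e(S)$, the loss on the original series is at most $2K_I^2L+2e(S)$.

### 3.2 Formulation

#### 3.2.1 Assumptions

Call a map $[0,1]^d\to\mathbb R^s$ *regular* if it is $K_1$-Lipschitz and its derivative is $K_2$-Lipschitz in operator norm.

1. **Zipf spectrum.** The covariance eigenvalues of $X$ satisfy $\lambda_i\le\lambda_0i^{-\alpha}$ with $\alpha>1$, and $Z$ carries the first $d$ of them. We use only the consequences
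$$\mathbb E|Z-\mathbb EZ|^2\le\Lambda:=\frac{\alpha\lambda_0}{\alpha-1},\qquad \mathbb E|W|^2\le\tau:=\frac{\lambda_0d^{1-\alpha}}{\alpha-1}.$$

2. **Causality.** $\mathbb E[Y\mid X]=F(X)$ and $\mathbb E[|Y-F(X)|^2\mid X]=\sigma^2$. The map $F$ is $K_1$-Lipschitz with values in $[0,1]^s$, and each $F(\cdot,w)$ is regular. For the noise model of [1], $\sigma^2=\eta\operatorname{tr}\Sigma_S$, where $\eta\le1$ is the noise ratio and $\Sigma_S$ is the noise covariance.

3. **Sampling.** The training pairs $(X_i,Y_i)$, $1\le i\le D$, and the test pair $(X_0,Y_0)$ are independent copies of $(X,Y)$. The model sees each $X_i$ only through $Z_i$.

Put $m^*(Z)=\mathbb E[Y\mid Z]$, $B=K_1^2\tau$ and $v=\sigma^2+B$.

4. **Even noise.** $\mathbb E[|Y-m^*(Z)|^2\mid Z]\le v$ almost surely.

In [1, Appendix B.2.2] the noise, including the effect of the hidden coordinates, is taken to be homoscedastic. By Theorem 1 below, that implies Assumption 4.

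#### 3.2.2 Overall Loss

For a trained model $m$, let $L=\mathbb E|Y_0-m(Z_0)|^2$. The residual $Y_0-m^*(Z_0)$ has mean zero given $Z_0$ and the training set. Hence

$$L=\underbrace{\mathbb E|Y_0-m^*(Z_0)|^2}_{L_{Bayesian}}+\underbrace{\mathbb E|m(Z_0)-m^*(Z_0)|^2}_{L_{approx}}.$$

#### 3.2.3 Bayesian Loss

**Theorem 1.** *Under Assumptions 1 and 2, $L_{Bayesian}\le\sigma^2+B$.*

*Proof.* The conditional mean predicts at least as well as $F(Z,0)$. Therefore

$$\mathbb E[|Y-m^*(Z)|^2\mid Z]\le\sigma^2+\mathbb E[|F(Z,W)-F(Z,0)|^2\mid Z]\le\sigma^2+K_1^2\,\mathbb E[|W|^2\mid Z]. \tag{4}$$

Take expectations. ∎

#### 3.2.4 Approximation Loss in the Two Regimes

Fix any regular $g$ and any $\beta$ with $|m^*(Z)-g(Z)|\le\beta$ almost surely. **The derivation in [1] treats $m^*$ as regular, which is the case $\beta=0$.** Two observations put this case in context.

- If $\mathbb E[|W|^2\mid Z]\le\tau$, then Assumption 4 follows from (4), and $g=F(\cdot,0)$ allows $\beta=\sqrt B$.
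- If moreover $W$ is independent of $Z$, then $m^*=\mathbb EF(\cdot,W)$ is an average of regular maps. It is therefore regular, and we may take $\beta=0$.

**Sufficient data.** A *uniform partition* divides $[0,1]^d$ into at most $N$ boxes, each of squared diameter at most $\frac4\pi dN^{-2/d}$. The cubic grid with $N=k^d$ cells is an example, and Appendix C treats general $N$. The model fits an affine map by least squares on each box, with any measurable choice among minimizers. It then clips each output coordinate to $[0,1]$. Put

$$\delta=\frac{K_2\,d\,N^{-2/d}}{2\pi},\qquad p=N(d+1).$$

**Theorem 2.** *Under Assumptions 1–4, for every $D\ge1$,*

$$\sqrt{L_{approx}}\le\sqrt{(\delta+\beta)^2+vp/D}+\sqrt{\theta sp/D}.$$

*Here $\theta\in[0,1]$ is the expected maximal leverage, defined in Appendix A.1. For any fixed distribution and partition, $\theta\to0$ as $D\to\infty$.*

For $\beta=0$ and $v>0$, this gives

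$$L_{approx}\le\Big(1+\sqrt{\theta s/v}\Big)^2\left[\frac{K_2^2d^2N^{-4/d}}{4\pi^2}+\frac{N(d+1)}{D}(\sigma^2+B)\right]. \tag{5}$$

The prefactor tends to $1$ in the large-dataset limit, and $\sigma^2\le\operatorname{tr}\Sigma_S$. So (5) is (2), with the intercept of each affine piece counted.

**Scarce data.** The model returns the label of the training input nearest to $Z_0$. Ties go to the smallest index.

**Theorem 3.** *Let $d\ge2$ and $\kappa_d=4(2d^2)^{2/d}(3\Lambda)^{1-2/d}$. Under Assumptions 1–4, for every $D\ge1$,*

$$L_{approx}\le v+\big(2\beta+K_1\sqrt{\kappa_d}\,D^{-1/d}\big)^2.$$

*In particular, if $\beta=0$ and $d\ge200\max(1,\Lambda)$, then*

$$L_{approx}\le v+\frac{K_1^2}{4\pi}\,d\,D^{-2/d}. \tag{6}$$

This is (3) with the noise in the neighbor's label restored. Since $\kappa_d\to12\Lambda$, the theorem improves the distance term of (3) by a factor of order $d$.

Theorems 2 and 3 are proved in Appendix A.

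### 3.3 Optimal Horizon in Each Regime

As in [1], the optimal dimension $d^*$ is a minimizer of the loss formula over real $d\ge1$. The constants $K_1,K_2,\lambda_0,\sigma$ are fixed and positive, and $\alpha$ is fixed. We add Theorem 1 to the bracket in (5), or to (6), and drop additive constants. The two formulas are then

$$G_{\rm suff}(d)=B+\delta^2+\frac{N(d+1)}D(\sigma^2+B),\qquad G_{\rm scarce}(d)=2B+\frac{K_1^2}{4\pi}dD^{-2/d}.$$

**Theorem 4.**

*(i) Small model. If $N\to\infty$ and $D\ge N(\ln N)^\alpha$, every minimizer of $G_{\rm suff}$ satisfies*
$$d^*\sim\frac4{\alpha+1}\,\frac{\ln N}{\ln\ln N}.$$

*(ii) Large model. Let*
$$d_0=\Big(\frac{K_1^2\lambda_0D}{N\sigma^2}\Big)^{1/\alpha}.$$
*Suppose that $D/N\to\infty$ and that the noise term dominates the partition term at $d_0$, meaning $\delta(d_0)^2=o(Nd_0/D)$. Then every minimizer of $G_{\rm suff}$ satisfies $d^*\sim d_0$.*

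*(iii) Scarce data. As $D\to\infty$, every minimizer of $G_{\rm scarce}$ satisfies*
$$d^*\sim\frac2\alpha\,\frac{\ln D}{\ln\ln D}.$$

Parts (ii) and (iii) are the laws of [1] with corrected constants. Part (i) replaces the order $(\ln N)^{1+1/\alpha}$ stated there. That order cannot be right, because it makes $N^{-4/d}\to1$ and hence $\delta\to\infty$. The proof is in Appendix B.

## 4 Examples: Why the Corrections Are Needed

Take $s=1$, and let the coordinates $x_i$ of the past be independent and uniform on $[0,i^{-\alpha/2}]$ before centering. Then $\lambda_i=i^{-\alpha}/12$ exactly.

**The law can only be an upper bound.** For $F=x_1$, the Bayesian loss equals $\sigma^2$ at every horizon.

**The factor $1-\eta$ in (1) is wrong.** For $F=x_{d+1}$ and $\eta=1$, the Bayesian loss is $\sigma^2+\lambda_{d+1}$, while (1) gives $\sigma^2$.

**Clipping is needed in (2).** Take $F=1/2$, $\sigma>0$ and $D>d$. Consider a box whose probability lies strictly between $0$ and $1$. With positive probability it contains $Z_0,\dots,Z_{d+1}$ and no other input. Least squares then interpolates, and the weight of $Y_1$ in the prediction is
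$$\pm\operatorname{dist}(Z_0,\Pi)/\operatorname{dist}(Z_1,\Pi),$$
where $\Pi$ is the hyperplane through $Z_2,\dots,Z_{d+1}$. The square of this weight has infinite mean, so the unclipped model has infinite loss.

**The noise term is needed in (3).** For $F=1/2$, the nearest-neighbor model has $L_{approx}=\sigma^2$ for every $D$.

**The Bayesian model need not be regular.** Replace $x_{d+1}$ by $c(1+\cos2\pi Mx_1)$, where $c=\sqrt{2\lambda_{d+1}}$ and $M$ is a positive integer. The covariance is unchanged. Take $F=x_{d+1}$, so that $K_2=0$ and (2) tends to $0$ as $D\to\infty$.

Along the first coordinate, the model is $[0,1]$-valued with at most $N$ monotone pieces. Its integral against $\cos2\pi Mx_1$ is therefore $O(N/M)$, whereas that of $m^*$ is $c/2$. For large $M$, Cauchy–Schwarz gives $L_{approx}\ge\lambda_{d+1}/2$ for every $D$. So $\beta$ cannot be removed from Theorem 2.

## 5 Discussion and Conclusion

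### 5.1 Limitations

The results concern the two idealized learners of [1], not networks trained by gradient descent. Theorem 4 locates the minimum of the loss formulas, which may differ from the best horizon for a particular $F$. The prefactor in (5) is always bounded, but we prove that it tends to $1$ only for a fixed distribution and partition.

Like the derivations of (2) and (3), our proofs use independent samples. The threshold $D/(NH)$ that [1] suggests for overlapping windows is a heuristic, and we make no claim about it.

### 5.2 Conclusion

Both regimes follow from the symmetry between the test point and the training points. With sufficient data, the $D+1$ points share a total leverage of at most $N(d+1)$. With scarce data, they share a bounded weighted volume. In each case the test point receives a fraction $1/(D+1)$ on average, and this yields the dependence on dataset size.

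## Appendix A: Deduction of the Loss Bounds

Put $n=D+1$, $f_i=m^*(Z_i)\in[0,1]^s$ and $\xi_i=Y_i-f_i$ for $0\le i\le D$. Given all the $Z_i$, the $\xi_i$ are independent and centered, with second moments at most $v$.

### A.1 Sufficient Data: Proof of Theorem 2

On each box, let $\ell$ be the tangent map of $g$ at the center. Taylor's inequality gives
$$|g-\ell|\le\frac{K_2}2\Big(\frac{\operatorname{diam}}2\Big)^2\le\delta,$$
so $|f_i-\ell(Z_i)|\le\delta+\beta$.

Let $V$ be the space of real functions that are affine on each box, so $\dim V\le p$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto
$$\{(\varphi(Z_0),\dots,\varphi(Z_D)):\varphi\in V\}.$$
It acts on vector labels one coordinate at a time. Put $h=P_{00}=\sum_iP_{0i}^2\in[0,1]$ and $\theta=\mathbb E\max_iP_{ii}$. The points are exchangeable and $\operatorname{tr}P\le p$, so

$$\mathbb Eh\le p/n,\qquad \mathbb Eh^2=\frac1n\mathbb E\sum_iP_{ii}^2\le\theta p/n. \tag{7}$$

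Let $\hat y$ be the unclipped prediction at $Z_0$. Add $(Z_0,\hat y)$ to the training set. The old fit has zero error at the new point, so it is still a least-squares fit. Its values are thus $P$ applied to the labels, which gives $\hat y=h\hat y+\sum_{i\ge1}P_{0i}Y_i$. Equivalently,

$$(1-h)(\hat y-f_0)=(Pf-f)_0+\sum_{i\ge1}P_{0i}\xi_i=:\varepsilon.$$

The clipped error $u=|m(Z_0)-f_0|$ is at most $|\hat y-f_0|$ and also at most $\sqrt s$. Hence

$$u=(1-h)u+hu\le|\varepsilon|+h\sqrt s. \tag{8}$$

Given the inputs, the noise sum in $\varepsilon$ is centered, with second moment at most $vh$. Also, $Pf$ is at least as close to $f$ as $(\ell(Z_i))_i$ is. By exchangeability,

$$\mathbb E|\varepsilon|^2\le\frac1n\mathbb E\sum_i|(Pf-f)_i|^2+v\,\mathbb Eh\le\mathbb E|f_0-\ell(Z_0)|^2+\frac{vp}n\le(\delta+\beta)^2+\frac{vp}n.$$

Taking $L^2$ norms in (8) and using (7) proves the bound.

It remains to show that $\theta\to0$. Let $\Phi$ be a vector of functions in $V$ that forms an orthonormal basis of $V$ in $L^2$ of the law of $Z$. These functions are bounded. By the strong law of large numbers, $\frac1n\sum_i\Phi(Z_i)\Phi(Z_i)^\top\to I$ almost surely. So eventually $\max_iP_{ii}\le2\sup|\Phi|^2/n$, and bounded convergence gives $\theta\to0$. ∎

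**Remark.** The total loss can be bounded with neither Assumption 4 nor $\beta$. Run the same proof with $f_i=F(X_i)$ and $g=F(\cdot,0)$, conditioning on the $X_i$. The noise level becomes $\sigma^2$, and $\mathbb E|f_0-\ell(Z_0)|^2\le(\sqrt B+\delta)^2$. Thus Assumptions 1–3 alone give

$$\sqrt{L-\sigma^2}\le\sqrt{(\sqrt B+\delta)^2+\sigma^2p/D}+\sqrt{\theta sp/D}.$$

### A.2 Scarce Data: Proof of Theorem 3

Translate so that $\mathbb EZ=0$. Then $|Z_i|\le\sqrt d$. Let $r_i$ be half the distance from $Z_i$ to the nearest of the other $D$ points, and put $w_i=|Z_i|+r_i\le2\sqrt d$. Since $2r_0\le|Z_0-Z_1|$,

$$\mathbb Ew_0^2\le2\,\mathbb E|Z_0|^2+\tfrac12\mathbb E|Z_0-Z_1|^2\le3\Lambda.$$

The open balls with centers $Z_i$ and radii $r_i$ are disjoint, and $|x|\le w_i$ on the $i$-th ball. Integrate $|x|^{2-d}$ over these balls and divide by the volume $\omega_d$ of the unit ball. Reading terms with $r_i=0$ as zero, we get

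$$\sum_ir_i^dw_i^{2-d}\le\frac1{\omega_d}\int_{|x|\le2\sqrt d}|x|^{2-d}\,\mathrm dx=d\int_0^{2\sqrt d}t\,\mathrm dt=2d^2.$$

By exchangeability, $\mathbb E[r_0^dw_0^{2-d}]\le2d^2/n$. Hölder's inequality now gives

$$\mathbb E(2r_0)^2\le4\big(\mathbb E[r_0^dw_0^{2-d}]\big)^{2/d}\big(\mathbb Ew_0^2\big)^{1-2/d}\le\kappa_dD^{-2/d}. \tag{9}$$

Let $J$ be the index of the nearest training input. It depends only on the inputs, so

$$L_{approx}=\mathbb E|\xi_J|^2+\mathbb E|f_J-f_0|^2\le v+\mathbb E(2\beta+2K_1r_0)^2.$$

The first claim follows from (9) and the triangle inequality in $L^2$. If $d\ge200$ and $\Lambda\le d/200$, then

$$\kappa_d\le0.06\,d\,(400d/3)^{2/d}\le0.06\cdot1.11\,d<\frac d{4\pi},$$

which gives (6). ∎

## Appendix B: Deduction of the Optimal Horizon

**Parts (i) and (iii).** Both formulas have the form $G=A+C+R$, where

$$A(d)=ad^{1-\alpha},\qquad C(d)=bd^qe^{-T/d},\qquad R\ge0,$$

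with fixed $a,b>0$ and $T\to\infty$. The function $A$ decreases and $C$ increases. In (i), $(q,T)=(2,4\ln N)$ and $R=O(dT^{-\alpha})$. In (iii), $(q,T)=(1,2\ln D)$ and $R=0$.

For fixed $c>0$, put $d_c=cT/\ln T$. Then

$$A(d_c)=T^{1-\alpha+o(1)},\qquad C(d_c)=T^{q-1/c+o(1)},\qquad R(d_c)=o(A(d_c)).$$

The two exponents agree at $c_*=1/(q+\alpha-1)$. Fix $0<c_1<c_2<c_*<c_3$. Then $G(d_{c_2})\sim A(d_{c_2})$, and we compare other values of $d$ with this one.

- For $d\le d_{c_1}$, we have $G(d)\ge(c_2/c_1)^{\alpha-1}A(d_{c_2})$.
- For $d\ge d_{c_3}$, we have $G(d)\ge C(d_{c_3})$, and $C(d_{c_3})/A(d_{c_2})\to\infty$.

So every minimizer eventually lies between $d_{c_1}$ and $d_{c_3}$. Letting $c_1,c_3\to c_*$ gives $d^*\sim c_*T/\ln T$.

**Part (ii).** Put $a=K_1^2\lambda_0$, so that $N\sigma^2/D=ad_0^{-\alpha}$. Let $\psi(x)=x+x^{1-\alpha}/(\alpha-1)$. Dropping nonnegative terms gives

$$G_{\rm suff}(xd_0)\ge ad_0^{1-\alpha}\psi(x).$$

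At $x=1$, the hypotheses make the ratio of the two sides tend to $1$. Hence $\psi(d^*/d_0)\le\psi(1)+o(1)$. The function $\psi$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, so $d^*/d_0\to1$. ∎

## Appendix C: Uniform Partitions of Any Size

Let $j=\lfloor\log_2N\rfloor$, and write $j/d=k+t$ with $k$ an integer and $0\le t<1$. Cut $td$ of the axes into $2^{k+1}$ equal parts and the others into $2^k$ equal parts. This gives $2^j\le N$ boxes, each of squared diameter

$$d\,4^{-j/d}\cdot4^t(1-3t/4)\le d\,4^{-j/d}\cdot\frac{3\cdot4^{1/3}}{e\ln4}<1.264\,d\,(2^j)^{-2/d}.$$

The first inequality comes from maximizing over $t$.

We have $2^j>N/2$ and $1.264\cdot2^{1/100}<4/\pi$. So this partition is uniform for every $N$ when $d\ge200$, and for every $d$ when $N$ is a power of two. In the remaining cases, the proof of Theorem 2 applies to it with $\delta$ replaced by $2^{2/d}\delta$.
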